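# On the Complexity of Exponential Smoothing with Derivatives of Any Fixed Order

Claude

*Autonomous unpublished manuscript*

This paper studies how fast exponential smoothing can solve a strongly convex minimax problem with $q$ functions to tolerance $t$, when the number of variables is unrestricted. We consider deterministic algorithms that adapt the precision parameter freely, use derivatives of the smoothed function up to a fixed order $k\ge2$, and give equal weight to functions whose observed values agree. For $q\ge t^{-(4k+1)}$, we prove that the optimal number of iterations is $\min\{1/t,\,(\log q)^{2/3}t^{-1/3}\}$, up to powers of $\log(1/t)$. Second derivatives attain this bound, so higher derivatives improve neither exponent. When $t$ is small relative to $q$, we prove a lower bound of order $q^{1/(4k+1)}$ and an upper bound of order $q^{1/\lfloor k/2\rfloor}\log(1/t)$. In particular, no such algorithm has an iteration bound that is polynomial in $\log q$ and $\log(1/t)$.

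**Key Words.** Finite minimax, exponential smoothing, higher-order methods, lower complexity bounds, moment matching.

## 1 Introduction

We consider the finite minimax problem

$$(P)\qquad \min_{x\in\mathbb R^d}\psi(x),\qquad \psi(x)\triangleq\max_{j\in Q}f^j(x), \tag{1}$$

where $Q\triangleq\{1,\dots,q\}$ and the functions $f^j$ are smooth and strongly convex. Smoothing algorithms replace $\psi$ by the exponential penalty function $\psi_p=p^{-1}\log\sum_j\exp(pf^j)$ of [2]. They combine an unconstrained method with rules for the precision parameter $p$ and the working set; see [1, 3, 4].

Pee and Royset [1] show that the Armijo gradient method, applied to $\psi_p$ with a suitable $p$, reaches tolerance $t$ in $O(t^{-1}\log q\,\log(1/t))$ iterations, independently of $d$. They also show that no choice of $p$ makes their error bound decay with an exponent better than that of $1/n$ after $n$ iterations. This concerns one bound for one method. It leaves open what can be gained from adaptive precision, active sets, and Newton or tensor steps.

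Faster methods are known for minimizing a maximum of affine functions to accuracy $\epsilon$, where $\epsilon$ plays the role of $\sqrt t$. Up to logarithms, the accelerated gradient method needs $\epsilon^{-1}$ steps [5], a third-order method needs $\epsilon^{-4/5}$ [6], and an accelerated trust-region Newton method needs $\epsilon^{-2/3}$ [7]. In [8], the exponent $2/3$ is reached with matrix-vector products alone.

The closest lower bound is due to Kornowski and Shamir [9], who show that the exponent $2/3$ is necessary for deterministic algorithms based on matrix-vector products. A randomized version is reported in [10]. These results allow arbitrary weights on the functions. However, they cover only first derivatives, and the bound in [9] does not grow with $q$.

Lower bounds for higher derivatives [11, 12] and for local oracles [7] use functions whose undiscovered parts have no effect on the information received. They do not apply to $\psi_p$, whose derivatives depend on every $f^j$, with a value of $p$ that the algorithm controls. Moreover, problem $(P)$ itself is not hard. If all $q$ gradients are available separately, then the Pshenichnyi–Pironneau–Polak (PPP) algorithm converges linearly [13]. A lower bound must therefore show that aggregating the gradients loses information, even when derivatives of high order are taken.

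This paper proves such a bound. Let $n_k(q,t)$ be the optimal worst-case number of iterations, over all dimensions, for deterministic smoothing algorithms of order $k\ge2$ that give equal weight to functions whose observed values agree. We show that

$$c\min\Big\{\frac1t,\ \Big(\frac{\ell^2}{t}\Big)^{1/3},\ q^{\frac1{4k+1}}\Big\}\le n_k(q,t)\le C\min\Big\{\frac1t,\ \Big(\frac{\log^2q}{t}\Big)^{1/3}\log^3\frac1t,\ q^{\frac1{\lfloor k/2\rfloor}}\log\frac1t\Big\}, \tag{2}$$

where $\ell\triangleq1+\log q/\log(1/t)$. The constants depend only on $k$ and the condition number of the functions $f^j$.

The lower bound is the main contribution. To our knowledge, it is the first for exponential smoothing with derivatives of arbitrary order. The third upper bound also appears to be new, and it shows that the exponent of $q$ must decay like $1/k$. The first two upper bounds are applications of known methods.

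The lower bound uses a resisting oracle [14] and, as in [9], a chain of differences of orthogonal vectors. The idea of concealing a direction by matching Gaussian moments comes from statistical query lower bounds [15]. Here the moments must match exactly, for finitely many functions, and under weights chosen adaptively by the algorithm. We achieve this by fixing the functions gradually, in groups.

Section 2 defines the class of algorithms. Section 3 proves the lower bound, and Section 4 proves the upper bounds and (2).

## 2 Exponential Smoothing of Order $k$

Throughout, $k\ge1$ is an integer, $\kappa\ge1$, $q\ge2$, and $t\in(0,1/2]$.

**Assumption 2.1.** *The functions $f^j$, $j\in Q$, are $\max\{k,2\}$ times continuously differentiable. They satisfy $\|\nabla f^j(0)\|\le1$, $\nabla^2f^j(x)\succeq I$ for all $x$, and $\nabla^2f^j(x)\preceq\kappa I$ for $\|x\|\le4$.* □

After translation and scaling, every sufficiently differentiable problem that satisfies Assumptions 3.1 and 3.2 of [1] is of this form. The function $\psi$ is strongly convex with modulus one and has a subgradient of norm at most one at the origin. Hence, its minimizer $x^*$ and minimum value $\psi^*$ satisfy

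$$\|x^*\|\le1,\qquad\psi(0)-\psi^*\le1/2. \tag{3}$$

For $p>0$ and a nonzero $w\in[0,\infty)^q$, let

$$\psi_{pw}(x)\triangleq\frac1p\log\sum_{j\in Q}w^j\exp(pf^j(x)). \tag{4}$$

Unit weights give $\psi_p$, for which $0\le\psi_p-\psi\le(\log q)/p$. The indicator vector of a working set $\Omega$ gives the function $\psi_{p\Omega}$ of [1].

**Definition 2.1.** *A smoothing algorithm of order $k$ starts with $S_0=\{0\}$ and performs the following steps in iteration $i=1,2,\dots$*

*Step 1. It selects $h_i\in\mathbb R^d$, sets $S_i=S_{i-1}+\mathbb Rh_i$, and receives the restriction of every $f^j$ to $S_i$.*

*Step 2. It selects $x_i\in S_i$, $p_i>0$, and a nonzero $w_i\in[0,\infty)^q$ such that $w_i^j=w_i^{j'}$ whenever $f^j$ and $f^{j'}$ agree on $S_i$.*

*Step 3. It receives all partial derivatives of $\psi_{p_iw_i}:\mathbb R^d\to\mathbb R$ at $x_i$ of order at most $k$.*

*Each selection is an arbitrary deterministic function of $d,q,\kappa,t$ and the information received so far.* □

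Step 1 makes line searches and subspace searches free. The condition in Step 2 holds whenever the weights or working sets are obtained by applying a common rule to the observed values of each function.

We define $n_k(q,t)$ as the least $n\ge1$ with the following property. For every $d$, some smoothing algorithm of order $k$ achieves $\min_{i\le n}\psi(x_i)-\psi^*\le t$ on all instances that satisfy Assumption 2.1.

Our hard instances have the form

$$f^j(x)=\langle a_j,x\rangle+\tfrac12\|x\|^2,\qquad\|a_j\|\le1, \tag{5}$$

and they satisfy Assumption 2.1 for all $k$ and $\kappa$. On these instances, the Quasi-Newton matrix $H_{p\Omega}$ of [1] equals $\nabla^2\psi_{p\Omega}-I$. Thus, Algorithms 3.1, 4.1, and 4.2 of [1], started at the origin, act on (5) as smoothing algorithms of order two. They use at most two iterations of Definition 2.1 per search direction.

## 3 Lower Bound on the Number of Iterations

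For (5), Step 3 reveals weighted moments of the vectors $a_j$ up to order $k$. We first develop tools for changing these vectors without changing moments that have already been revealed.

### 3.1 Finite Sets with Prescribed Moments

Let $M(\xi)\triangleq(\xi,\xi^2,\dots,\xi^k)^T$, and let $\gamma\in\mathbb R^k$ be the expectation of $M(\xi)$ for a standard normal $\xi$. The first lemma is a locally uniform version of the existence of equal-weight quadrature rules [16].

**Lemma 3.1.** *There exist a power of two $\nu$ and numbers $\varepsilon\in(0,1]$ and $\rho\ge1$, depending only on $k$, such that every $y\in\mathbb R^k$ with $\|y-\gamma\|_\infty\le\varepsilon$ can be written as*

$$y=\frac1\nu\sum_{l=1}^\nu M(\xi_l),\qquad\xi_l\in[-\rho,\rho].$$

**Proof.** The Gauss–Hermite rule with $k$ nodes gives distinct $z_1,\dots,z_k$ and a positive probability vector $\lambda$ with $\sum_l\lambda_lM(z_l)=\gamma$. The Jacobian of this sum with respect to $z$ has entries $r\lambda_lz_l^{r-1}$. It is a Vandermonde matrix with scaled rows and columns, and hence is nonsingular.

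By the implicit function theorem, the equation $\sum_l\lambda'_lM(z'_l)=y$ has a solution $z'$ near $z$ for all $(\lambda',y)$ near $(\lambda,\gamma)$. Fix a probability vector $\lambda'$ sufficiently close to $\lambda$ whose entries are multiples of $1/\nu$, with $\nu$ a power of two. Repeat the node $z_l'$ exactly $\nu\lambda'_l$ times. □

Given $d$, let $F$ be the least power of two with $F\ge\max\{d,\nu\}$, and set

$$m\triangleq F^k\le(2\nu d)^k. \tag{6}$$

**Lemma 3.2.** *Suppose that $1\le D\le d$ and $\|y-\gamma\|_\infty\le\varepsilon$. There exist $m$ points in $[-\rho,\rho]^D$, not necessarily distinct, with the following property. Their empirical distribution has the same moments up to order $k$ as a vector with independent components, of which the first has moment vector $y$ and the others are standard normal.*

**Proof.** We use the construction of $k$-wise independent variables in [17]. Choose uniformly one of the $m$ polynomials of degree less than $k$ over the field with $F$ elements. Its values at $D$ distinct field elements are uniform, and any $k$ of them are independent, by interpolation.

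Map the field onto $\{1,\dots,\nu\}$ with fibers of equal size. Then map to the nodes of Lemma 3.1, using the nodes for $y$ in the first coordinate and those for $\gamma$ in the others. A monomial of degree at most $k$ involves at most $k$ coordinates, so its expectation factors as required. □

### 3.2 Compensation and Rounding

The next lemma places no condition on the sizes of the vectors $\omega_\pi$. This is what allows arbitrarily large precision parameters. Its proof uses bases of maximal volume, also called barycentric spanners [18].

**Lemma 3.3.** *Let $\omega_\pi\in\mathbb R^N$, $\pi\in\Pi$, be a finite family.*

*(i) For every integer $L\ge1$, there is a set $J\subseteq\Pi$ with $|J|\le LN$ and the following property. For any $z_\pi\in\mathbb R^k$, $\pi\notin J$, there exist $z_\pi\in\mathbb R^k$, $\pi\in J$, such that*

$$\sum_{\pi\in\Pi}\omega_\pi z_\pi^T=0\quad\text{and}\quad\|z_{\pi'}\|_\infty\le\frac1L\sum_{\pi\notin J}\|z_\pi\|_\infty\ \text{ for all }\pi'\in J.$$

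*(ii) There exist a set $J\subseteq\Pi$ with $|J|\le Z\triangleq N\lceil kN\rho^k/\varepsilon\rceil$ and vectors $y_\pi\in\mathbb R^k$ such that*

$$\sum_{\pi\in\Pi}\omega_\pi(y_\pi-\gamma)^T=0. \tag{7}$$

*Moreover, $\|y_\pi-\gamma\|_\infty\le\varepsilon$ for $\pi\in J$, and $y_\pi=M(\xi_\pi)$ with $|\xi_\pi|\le\rho$ for $\pi\notin J$.*

**Proof.** (i) Select disjoint sets $J_1,\dots,J_L$ successively. Among the vectors not yet selected, let $J_l$ index a basis of their span that has maximal volume. It is empty if that span is $\{0\}$. Let $J$ be the union of these sets.

By Cramer's rule and maximality, for every $\pi\notin J$ and every $l$,

$$\omega_\pi=\sum_{\pi'\in J_l}\alpha_{\pi\pi'}\omega_{\pi'},\qquad|\alpha_{\pi\pi'}|\le1.$$

The vectors $z_{\pi'}=-L^{-1}\sum_{\pi\notin J}\alpha_{\pi\pi'}z_\pi$ have both stated properties.

(ii) Take $J$ from (i) with $L=\lceil kN\rho^k/\varepsilon\rceil$. By Lemma 3.1, $\gamma$ lies in the convex hull of the curve $M([-\rho,\rho])$.

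The Shapley–Folkman lemma [19] states that a point of $\sum_\pi\operatorname{conv}X_\pi\subseteq\mathbb R^D$ is a sum of points of the sets $\operatorname{conv}X_\pi$, all but at most $D$ of which belong to $X_\pi$. Apply it in dimension $kN$ to the sets $X_\pi=\{\omega_\pi M(\xi)^T:|\xi|\le\rho\}$, $\pi\notin J$. We obtain vectors $\bar y_\pi$ in the convex hull of the curve, all but at most $kN$ of them on the curve, with $\sum_{\pi\notin J}\omega_\pi(\bar y_\pi-\gamma)^T=0$.

Set $y_\pi=M(0)=0$ for the exceptional indices and $y_\pi=\bar y_\pi$ for the other $\pi\notin J$. The differences $z_\pi=y_\pi-\bar y_\pi$ satisfy $\sum_{\pi\notin J}\|z_\pi\|_\infty\le kN\rho^k$. Extend them to $J$ by (i), and set $y_\pi=\gamma+z_\pi$ for $\pi\in J$. □

### 3.3 Construction of a Hard Instance

**Theorem 3.1.** *For every $k\ge1$, there exists a constant $A\ge2$ with the following property. Suppose that $1\le s\le n$ are integers, $d=2n+1$, and*

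$$q\ge n^{k+1}\big(An^{3k}\big)^s. \tag{8}$$

*Then, for every smoothing algorithm of order $k$, there is an instance of the form (5) on which*

$$\psi(x)-\psi^*\ge\frac{s^2}{128\,n^3}\quad\text{for all }x\in S_n. \tag{9}$$

**Proof.** We answer the requests of the algorithm while constructing the instance.

*Part 1: Target configuration.* We will choose mutually orthogonal vectors $v_0,\dots,v_n$ of length $1/2$. The vector $v_0$ is fixed at the start. For $i\ge1$, $v_i$ is chosen after $h_i$ is known and is orthogonal to $S_i$. This is possible because $d=2n+1$.

Divide $1,\dots,n$ into $b\triangleq\lceil n/s\rceil$ consecutive blocks of length $s$, the last possibly shorter. Let $\tau(i)\triangleq s\lfloor(i-1)/s\rfloor$ be the index preceding the block of $i$, and define

$$c_0\triangleq v_0/b,\qquad c_i\triangleq c_0+v_i-v_{\tau(i)},\quad i=1,\dots,n.$$

The *parent* of $i$ is $0$ if $i$ is the first index of its block, and $i-1$ otherwise. In both cases,

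$$c_i-c_{\text{parent}(i)}=v_i-v_{i-1}\in S_{i-1}^\perp. \tag{10}$$

Set

$$\theta\triangleq\frac1{2b\sqrt{n+1}},\qquad\sigma\triangleq\frac{\theta}{4\rho\sqrt d}\ge\frac1{20\rho n^2}. \tag{11}$$

Every $a_j$ will lie within distance $\theta/4$ of some $c_i$. Since $\|c_i\|\le\sqrt3/2$ and $\theta/4\le1/8$, this gives $\|a_j\|\le1$.

*Part 2: Packets.* Let $Z$ be as in Lemma 3.3, with $N$ as below, and set

$$N\triangleq n(d+1)^{k-1},\qquad B\triangleq\lceil2(21\rho n^2)^k/\varepsilon\rceil,\qquad H\triangleq NB+1+Z.$$

For fixed $k$, we have $H=O(n^{3k})$ and $m=O(n^k)$. Hence, $A$ can be chosen so that (8) implies $q\ge mnH^s$. Form $nH^s$ disjoint *packets* of $m$ indices each, and set $a_j=c_0$ for all remaining indices.

During the construction, some of the vectors $a_j$ are treated as random. Let $S$ denote the current subspace. Each packet $\pi$ has a *type* $i\in\{0,\dots,n\}$ and is either open or closed.

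- If $\pi$ is *open*, then each $a_j$, $j\in\pi$, is distributed as $g_\pi+\sigma\zeta$, where $\zeta$ is standard normal on $S^\perp$. The center $g_\pi$ satisfies $g_\pi-c_i\in S$ and $\|g_\pi-c_i\|\le\sigma\rho\sqrt{\dim S}$.
- If $\pi$ is *closed*, then its vectors are permanently fixed and satisfy $\|a_j-c_i\|\le\sigma\rho\sqrt d=\theta/4$.

Initially, $S=\{0\}$ and all packets are open, with type $0$ and center $c_0$.

The restriction of $\langle a_j,\cdot\rangle$ to $S$ is never random. Once $S$ has been enlarged to $S_i$, we can therefore answer Step 1 of iteration $i$. The numbers

$$W_i^j\triangleq w_i^j\exp(p_i\langle a_j,x_i\rangle)$$

are not random either. By Step 2, they have a common value $W_i^\pi$ on each open packet $\pi$. We answer Step 3 with the derivatives at $h=0$ of

$$\tfrac12\|x_i+h\|^2+\frac1{p_i}\log\sum_{j\in Q}W_i^j\,\mathbb E\exp(p_i\langle a_j,h\rangle). \tag{12}$$

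If all $a_j$ are fixed, then (12) equals $\psi_{p_iw_i}(x_i+h)$. The derivatives of (12) up to order $k$ depend on the distributions only through the sums

$$\sum_{j\in Q}W_i^j\,\mathbb E\,\varphi(a_j),\qquad\varphi\text{ a polynomial of degree at most }k. \tag{13}$$

Thus, a modification preserves all earlier answers if it changes the $a_j$ only in directions orthogonal to $S$ and preserves (13) for all earlier iterations.

*Part 3: Modifications that preserve the answers.* Let $e\in S^\perp$ be a unit vector. In an open packet, write

$$a_j=g_\pi+\sigma(\xi e+\zeta'),$$

where $\xi$ is standard normal and $\zeta'$ is an independent standard normal vector on $(S+\mathbb Re)^\perp$. Suppose that we replace the distribution of $\xi$ by one with moment vector $y_\pi$. By Taylor's formula, $\mathbb E\varphi(a_j)$ changes by

$$\sum_{r=1}^k(y_\pi-\gamma)_r\,\varphi_r(g_\pi),\qquad\varphi_r(g)\triangleq\frac{\sigma^r}{r!}\,\mathbb E\,\partial_e^r\varphi(g+\sigma\zeta').$$

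Each $\varphi_r$ is a polynomial of degree at most $k-1$ that does not depend on $\pi$.

Let $\omega_\pi$ list the products of $W_l^\pi$, for all completed iterations $l$, with all monomials in $g_\pi$ of degree at most $k-1$. After padding with zeros, $\omega_\pi\in\mathbb R^N$. All packets have the same size. Consequently, a simultaneous replacement in several open packets preserves (13) whenever (7) holds.

If $\|y_\pi-\gamma\|_\infty\le\varepsilon$, then we may also *close $\pi$ with moments $y_\pi$*. To do so, apply Lemma 3.2 in an orthonormal basis of $S^\perp$ that starts with $e$, obtaining points $\zeta_j$, $j\in\pi$. Then fix $a_j=g_\pi+\sigma\zeta_j$. The earlier weights are constant on $\pi$, so this causes no further change in (13). The distance bound for closed packets follows from Pythagoras' theorem.

In particular, we could at any time close all open packets with moments $\gamma$. Hence, the answers given so far always agree with those of an actual instance (5).

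*Part 4: Iteration $i$.* The algorithm selects $h_i$, and we choose $v_i$. Before answering, and with $S=S_{i-1}$, we make two modifications.

(a) *Transfer.* Let $T_i\triangleq H^{s-(i-\tau(i))}$, which is a positive integer. Let $\Pi$ be the set of open packets whose type is the parent of $i$. Part 5 shows that

$$|\Pi|\ge(NB+1)T_i. \tag{14}$$

Let $e=(v_i-v_{i-1})/\|v_i-v_{i-1}\|$, which belongs to $S^\perp$ by (10). Take $J$ from Lemma 3.3(i) with $L=BT_i$. By (14), we can select $T_i$ packets in $\Pi\setminus J$. Add $v_i-v_{i-1}$ to their centers and change their type to $i$. By (10), they still satisfy the conditions for open packets.

For each selected packet, $\xi$ is shifted by at most $1/\sigma$. Computing its moments with the nodes of Lemma 3.1 for $\gamma$, we find that the change $z_\pi$ in its moment vector satisfies

$$\|z_\pi\|_\infty\le(\rho+1/\sigma)^k+\rho^k\le\varepsilon B.$$

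Set $z_\pi=0$ for the other packets in $\Pi\setminus J$. Lemma 3.3(i) gives compensating vectors $z_\pi$, $\pi\in J$, with $\|z_\pi\|_\infty\le\varepsilon$. Close each $\pi\in J$ with moments $\gamma+z_\pi$. By Part 3, the earlier answers are preserved.

(b) *Enlargement of $S$.* If $S_i=S_{i-1}$, nothing is needed. Otherwise, let $e$ be a unit vector in $S_i\cap S_{i-1}^\perp$. Apply Lemma 3.3(ii) to all open packets, with $\omega_\pi$ computed from the current centers. Close each of the at most $Z$ packets in $J$ with moments $y_\pi$.

In every other open packet, replace $\xi$ by the constant $\xi_\pi$. This packet is then open relative to $S_i$, with center $g_\pi+\sigma\xi_\pi e$. The condition on the center holds because $|\xi_\pi|\le\rho$ and $e\perp S_{i-1}$. The earlier answers are again preserved.

We now set $S=S_i$ and answer iteration $i$ as in Part 2.

*Part 5: Verification of (14).* Suppose first that $i$ is not the first index of its block. Iteration $i-1$ created $T_{i-1}=HT_i$ open packets of type $i-1$ and then closed at most $Z$ of them. At least $(H-Z)T_i=(NB+1)T_i$ remain.

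Suppose next that $i$ is the first index of its block, so that $T_i=H^{s-1}$. Each iteration reduces the number of open packets of type $0$ by at most $(NB+1)H^{s-1}+Z\le H^s$. There were $nH^s$ initially. Hence, at least $H^s\ge(NB+1)T_i$ remain at the start of iteration $i\le n$.

*Part 6: The error.* After iteration $n$, close all open packets with moments $\gamma$. On the resulting instance, the algorithm receives exactly the answers given above. Since it is deterministic, it makes the same selections.

Let $\mathcal E$ be the set of last indices of the $b$ blocks. No element of $\mathcal E$ is a parent, so each type in $\mathcal E$ is present in the final instance. By telescoping,

$$\sum_{i\in\mathcal E}c_i=v_0+(v_n-v_0)=v_n.$$

If $x\in S_n$, then $\langle v_n,x\rangle=0$, so $\langle c_i,x\rangle\ge0$ for some $i\in\mathcal E$. Any function of type $i$ then gives

$$\psi(x)\ge-\frac\theta4\|x\|+\frac12\|x\|^2\ge-\frac{\theta^2}{32}. \tag{15}$$

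Let $u$ be the unit vector in the direction of $v_0+\dots+v_n$. Then $\langle c_i,u\rangle=\theta$ for all $i$, and thus $\langle a_j,u\rangle\ge3\theta/4$ for all $j$. It follows that

$$\psi^*\le\psi(-3\theta u/4)\le-\frac{9\theta^2}{32}. \tag{16}$$

By (15) and (16), the error is at least $\theta^2/4=1/(16b^2(n+1))$. Since $b\le2n/s$ and $n+1\le2n$, this proves (9). □

With $s=1$, Theorem 3.1 gives an error of order $n^{-3}$ using $O(n^{4k+1})$ functions. With $s=n$, it gives an error of order $1/n$ using exponentially many functions.

The same instance applies to minimizing $\max_j\langle a_j,x\rangle$ over the unit ball, since the quadratic term in (5) carries no information. By Part 6, every feasible point of $S_n$ then has error at least $\theta/2\ge s/(12n^{3/2})$. Thus, under (8), the exponent $2/3$ of [9] persists for smoothing algorithms of every fixed order.

## 4 Upper Bounds and Optimal Complexity

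### 4.1 Algorithms of Order Two

We use the following consequence of Theorems 6 and 9 of [7].

**Proposition 4.1.** *Suppose that $\Phi:\mathbb R^d\to\mathbb R$ is twice differentiable, $I\preceq\nabla^2\Phi\preceq KI$, and $\nabla^2\Phi(y)\preceq\beta\nabla^2\Phi(x)$ whenever $\|x-y\|\le\delta$. Suppose that a given point lies within distance $R\ge\delta$ of the minimizer and has error at most $8\eta$. Then a point with error at most $\eta$ can be found deterministically with*

$$O\Big(\beta\,(R/\delta)^{2/3}\log^3\big(2+\beta K+R/\delta+R^2/\eta\big)\Big)$$

*evaluations of the gradient and Hessian of $\Phi$.* □

**Theorem 4.1.** *Suppose that $k\ge2$. There exists a constant $C$, depending only on $\kappa$, such that*

$$n_k(q,t)\le C\min\big\{1/t,\ (t^{-1}\log^2q)^{1/3}\log^3(1/t)\big\}.$$

**Proof.** If $w$ is the indicator vector of the functions that are active at $x$, then $\nabla\psi_{pw}(x)$ is a subgradient of $\psi$. On the unit ball, these subgradients have norm at most $1+\kappa$. By (3) and Theorem 3.9 of [20], a weighted average of $n$ iterates of the projected subgradient method has error at most $2(1+\kappa)^2/(n+1)$. This proves the first bound. It also proves the second when $\log q>1/t$, so we assume that $\log q\le1/t$.

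We first modify the functions away from the solution so that Proposition 4.1 applies. Let $U(x)=\phi(\|x\|)x$, where $\phi$ is a fixed smooth function with values in $[0,1]$ that equals one on $[0,3]$ and zero on $[4,\infty)$. The gradients and Hessians of $g^j\triangleq f^j\circ U$ are bounded in norm on $\mathbb R^d$ by a constant $G\ge1$ that depends only on $\kappa$.

Let $\chi$ be a $C^2$ function on $[0,\infty)$ with $\chi=0$ on $[0,2]$, $0\le\chi''\le1$, and $\chi''=1$ on $[5/2,\infty)$. The Hessian of $\chi(\|x\|)$ has eigenvalues $\chi''(\|x\|)$ and $\chi'(\|x\|)/\|x\|$. They lie in $[0,1]$, and they are at least $1/6$ for $\|x\|\ge3$. Hence, the functions

$$\tilde f^j(x)\triangleq g^j(x)+6(G+1)\chi(\|x\|)$$

satisfy $I\preceq\nabla^2\tilde f^j\preceq13GI$ and agree with $f^j$ for $\|x\|\le2$.

Their maximum $\tilde\psi$ has minimizer $x^*$. By (3) and strong convexity, $\tilde\psi(x)=\psi(x)$ whenever $\tilde\psi(x)-\psi^*\le1/2$. Their smoothed maximum is $\tilde\psi_p=\psi_p\circ U+6(G+1)\chi(\|\cdot\|)$, so one iteration at $U(x)$ gives its gradient and Hessian at $x$.

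Let $\mu(x)$ be the probability vector proportional to $(\exp(pg^j(x)))_{j\in Q}$. Let $\Sigma(x)$ be the covariance matrix of the vectors $\nabla g^j(x)$ under $\mu(x)$. The Hessian formula (10) of [1] gives

$$I+p\Sigma(x)\preceq\nabla^2\tilde\psi_p(x)\preceq13GI+p\Sigma(x)\preceq(13G+pG^2)I.$$

Suppose that $p\ge1$ and $\|x-y\|\le\delta\triangleq1/(2pG)$. Then $\mu^j(y)\le3\mu^j(x)$ and $\|\nabla g^j(y)-\nabla g^j(x)\|\le1/(2p)$. A variance is at most the mean square deviation from any constant. Therefore,

$$\Sigma(y)\preceq6\Sigma(x)+\frac1{2p^2}I,\qquad\text{and so}\qquad\nabla^2\tilde\psi_p(y)\preceq14G\,\nabla^2\tilde\psi_p(x).$$

Now suppose that $\tilde\psi(x)-\psi^*\le\Delta$, where $t<\Delta\le1/2$, and set $p=4(\log q)/\Delta$. For $\tilde\psi_p$, the point $x$ has error at most $2\Delta$ and lies within $R=2\sqrt\Delta$ of the minimizer. Proposition 4.1, with $\eta=\Delta/4$, gives a point $x^+$ with $\tilde\psi(x^+)-\psi^*\le\Delta/2$.

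Since $R/\delta=16G(\log q)/\sqrt\Delta$ and $\log q\le1/t$, this takes $O((\Delta^{-1}\log^2q)^{1/3}\log^3(1/t))$ iterations. Starting at the origin and summing over $\Delta=1/2,1/4,\dots$ proves the second bound. □

### 4.2 Recovery of All Gradients from Higher Derivatives

We next show that the exponent of $n$ in (8) must grow linearly with $k$. The proof combines the zero set of the kernel of a moment matrix, as used in [21], with Whitney's argument for generic projections.

**Lemma 4.1.** *Suppose that $k\ge2$ and $r=\lfloor k/2\rfloor$. For any given $x$, a smoothing algorithm of order $k$ can determine all gradients $\nabla f^j(x)$, $j\in Q$, in at most $2rq^{1/r}+1$ iterations.*

**Proof.** Write $a_j=\nabla f^j(x)$. Perform $2r$ iterations at $x$, with $p=1,\dots,2r$ and the admissible weights $w^j=\exp(-pf^j(x))$. They give the derivatives at $x$ of

$$\exp(p\psi_{pw}(\cdot))=\sum_{j\in Q}\exp\big(p[f^j(\cdot)-f^j(x)]\big).$$

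For $1\le l\le2r$, the derivative of order $l$ is a polynomial in $p$ of degree at most $l$, with no constant term. Its coefficient of $p^l$ is $\sum_ja_j^{\otimes l}$. By interpolation, we therefore know $\sum_j\varphi(a_j)$ for every polynomial $\varphi$ of degree at most $2r$.

A polynomial $\varphi$ of degree at most $r$ vanishes at every $a_j$ if and only if $\sum_j\varphi(a_j)^2=0$. Thus, we know the set $V\subseteq\mathbb R^d$ of common zeros of all such polynomials. It contains every $a_j$. A polynomial of degree at most $r$ is determined on $V$ by its values at the $a_j$. Hence, the restrictions of these polynomials to $V$ form a space of dimension at most $q$.

We use three standard facts about semialgebraic sets [22, Chapters 3 and 4]. A set of dimension $D$ has a coordinate projection to $\mathbb R^D$ whose image has nonempty interior. Projections do not increase dimension. The dimension of a set is at most the dimension of its projection plus the largest dimension of a fiber.

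Let $D=\dim V$. By the first fact, the monomials of degree at most $r$ in some $D$ coordinates are linearly independent on $V$. Therefore,

$$q\ge\binom{D+r}{r}\ge(1+D/r)^r,\qquad\text{so}\qquad D\le r(q^{1/r}-1).$$

Consider the triples $(a,a',Y)$ with distinct $a,a'\in V$, $Y\in\mathbb R^{(2D+1)\times d}$, and $Y(a-a')=0$. They form a semialgebraic set of dimension at most $2D+(2D+1)(d-1)<(2D+1)d$. Thus, some matrix $Y$ occurs in no triple, and this $Y$ is injective on $V$.

Use the rows of $Y$ as directions in $2D+1$ further iterations. Step 1 gives the derivatives of every $f^j$ at $x$ in these directions. We thereby obtain $Ya_j$, which identifies $a_j$ in $V$. The total number of iterations is $2r+2D+1\le2rq^{1/r}+1$. □

**Theorem 4.2.** *Suppose that $k\ge2$. Then $n_k(q,t)=O\big(k\kappa\,q^{1/\lfloor k/2\rfloor}\log(1/t)\big)$.*

**Proof.** By Lemma 4.1, we can carry out the following fixed-step version of the PPP algorithm:

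$$x^+=\arg\min_y\Big\{\max_{j\in Q}\big[f^j(x)+\langle\nabla f^j(x),y-x\rangle\big]+\frac\kappa2\|y-x\|^2\Big\}. \tag{17}$$

For completeness, we include its standard analysis. The optimality condition gives $x^+=x-\nabla f(x)/\kappa$ for some convex combination $f$ of the $f^j$. If $\|x\|\le1$, then Assumption 2.1 gives $\|x^+\|\le(1-1/\kappa)\|x\|+1/\kappa\le1$. Hence, the iterates started at the origin remain in the unit ball, and $\psi(x^+)$ is at most the minimum value in (17).

The objective in (17) is at most $\psi(y)+(\kappa-1)\|y-x\|^2/2$. Taking $y=x+(x^*-x)/\kappa$ and using strong convexity, we obtain

$$\psi(x^+)-\psi^*\le(1-1/\kappa)(\psi(x)-\psi^*).$$

By (3), $\lceil\kappa\log(1/t)\rceil$ such steps suffice. □

Theorem 4.2 counts iterations only. We do not claim that the computations on $V$ can be carried out efficiently.

### 4.3 Optimal Complexity

**Theorem 4.3.** *For every $k\ge2$ and $\kappa\ge1$, there exist constants $c,C>0$ such that (2) holds for all $q\ge2$ and $t\in(0,1/2]$. The lower bound also holds for $k=1$.*

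**Proof.** Theorems 4.1 and 4.2 give the upper bound. For the lower bound, let $n=n_k(q,t)$. If $n\ge1/t$ or $q<An^{4k+1}$, the claim is immediate.

Otherwise, (8) holds with $s=1$. Let $s$ be the largest integer in $\{1,\dots,n\}$ for which it holds. Theorem 3.1 gives

$$n^3\ge s^2/(128t). \tag{18}$$

If $s=n$, then $n\ge1/(128t)$. If $s<n$, then maximality gives $q<(An^{4k+1})^{2s}$. Since $n<1/t$ and $t\le1/2$, it follows that $\ell\le C's$ for a constant $C'$ depending only on $k$. Substituting this in (18) completes the proof. □

We record three consequences for fixed $k\ge2$ and $\kappa$.

(i) If $q\ge t^{-(4k+1)}$, then the two sides of (2) differ by a factor $O(\log^{11/3}(1/t))$. Up to this factor, $n_k(q,t)$ equals $\min\{1/t,(\log q)^{2/3}t^{-1/3}\}$. The factor does not depend on $q$, so the power of $\log q$ is sharp.

(ii) If $\log q\ge t^{-1}\log(1/t)$, then $n_k(q,t)=\Theta(1/t)$. In this range, no smoothing algorithm of order $k$ improves on the subgradient method by more than a constant factor.

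(iii) If $t=1/q$, then $cq^{1/(4k+1)}\le n_k(q,t)\le Cq^{1/\lfloor k/2\rfloor}\log q$. This excludes every dimension-free iteration bound that is polynomial in $\log q$ and $\log(1/t)$.

## 5 Conclusions

The iteration bound $O(t^{-1}\log q\,\log(1/t))$ of [1] can be reduced to $\min\{1/t,(\log q)^{2/3}t^{-1/3}\}$, up to powers of $\log(1/t)$. For $q\ge t^{-(4k+1)}$, no smoothing algorithm of order $k$ can reduce it further, apart from such powers. For smaller $q$, higher derivatives allow linear convergence at a cost of $q^{O(1/k)}$ iterations per constant-factor error reduction, and an exponent of order $1/k$ is necessary.

The lower bound uses a dimension that grows with the number of iterations. It applies to deterministic algorithms that give equal weight to functions whose observed values agree. We have not settled whether randomization or arbitrary tie-breaking changes the complexity, nor where the exact exponent of $q$ lies between $1/(4k+1)$ and $1/\lfloor k/2\rfloor$.
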